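# The identifiability gain formula for biological networks: counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Wang and Miao select nodes to measure in a linear acyclic network by their identifiability gain, the number of independent covariance equations that a new measurement adds. Their main theorem computes this gain as $N_w-N_r$ after an edge-removal operation.

**Results:** That theorem is false as stated, so it cannot be proved at full strength. Networks with four and six nodes have gain 2 although $N_w=1$. The formula becomes true for every directed acyclic graph once the count includes certain nodes joined to the new node by inducing paths. Here variables are standardized and redundancy is measured by generic Jacobian rank. The proof uses one inverse covariance matrix and one linear elimination. The unmodified formula follows under an explicit condition, which holds in particular when the latent projection is ancestral.

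**Conclusions:** The corrected formula needs none of the original lemmas. A graphical rule for evaluating $N_r$ is not provided.

**Keywords:** Biological network, Structural equation model, Identifiability gain, Inducing path

## Background

Biological networks are often only partly observed, and the measured covariances may then leave some edge coefficients undetermined. Wang and Miao [1] proposed choosing further measurements by counting the equations that each one contributes to a linear structural equation model (SEM). Their Theorem 1 makes this count on a pruned network and rests on five lemmas about redundancy and detour-paths. I know of no other proof of it and no earlier correction.

Several tools for this question come from causal inference. Latent projections and inducing paths go back to Verma and Pearl [2], and Richardson and Spirtes [3] developed the corresponding theory of ancestral graphs. Chen, Pearl and Bareinboim [4] subtract identified effects from a variable, and Chen, Kumor and Bareinboim [5] describe the conditional independences that result. Lemma 1 below combines these known ideas and is proved directly. Counting by Jacobian rank follows Geiger, Heckerman and Meek [6]. Checking nonsingularity at zero edge coefficients is also a standard device; see [7]. The contribution here is to refute the gain formula and to repair it with these tools.

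The Methods section states the original claim and the results. The Results and Discussion section works through the counterexamples. The remaining proofs are in Additional file 1, included below.

## Methods

### Problem formulation

Let $G$ be a directed acyclic graph (DAG) carrying the SEM

$$Y_v=\sum_{k\to v}c_{vk}Y_k+\varepsilon_v$$

with independent errors. A *Wright's path* is a simple path on which no two arrowheads meet. Its coefficient is the product of its edge coefficients. For $a\ne b$, let $\sigma_{ab}$ be the sum of the coefficients of the Wright's paths between $a$ and $b$. Put $\sigma_{aa}=1$ and $\Sigma=(\sigma_{ab})$.

For $c$ near zero, positive error variances can be chosen successively so that every $Y_v$ has variance 1. Wright's rule [8] then gives the *identifiability equations* used in [1]:

$$IE(a,b):\quad \operatorname{Cov}(Y_a,Y_b)=\sigma_{ab}(c).$$

**Definition 1** (*gain and identifiability*). For a set $O$ of observed nodes, let $L(O)$ be the span of the gradients $\nabla\sigma_{ab}$, $a,b\in O$, over the rational function field $\mathbb R(c)$. The number of non-redundant equations is $f(O)=\dim L(O)$. The gain of a node $x\notin O$ is

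$$g(x,O)=f(O\cup\{x\})-f(O).$$

A function $h\in\mathbb R(c)$ is *identifiable in $O$* if $\nabla h\in L(O)$. This is generic local identifiability. By the rules of differentiation, the identifiable functions form a field $K$.

**Definition 2** (*redundant equations*). For $W\subseteq O$, list the equations $IE(x,j)$, $j\in W$, in any order. Let $N_r(W)$ count those whose gradient is spanned by $L(O)$ and the preceding gradients. Thus

$$|W|-N_r(W)=\dim\big(L(O)+\operatorname{span}\{\nabla\sigma_{xj}:j\in W\}\big)-\dim L(O).\tag{1}$$

These definitions make precise the redundancy by "linear combination" of [1]. The counterexamples do not depend on this choice, as explained below.

### Identifiability gain and essential nodes

Fix $O$ and $x\notin O$, and let $\mathrm{anc}$ be the set of proper ancestors of $x$. Nodes outside $O\cup\{x\}$ are called *hidden*.

The construction of [1] is as follows. Suppose that a Wright's path between observed nodes $a$ and $b$ enters a third observed node $k$ by an arrowhead and continues along a directed path $P$ to $b$. Suppose also that some Wright's path between $k$ and $b$ points into $k$ and has no observed interior node. Then $P$ is a *detour-path*, with *collider node* $k$ and *upstream node* $a$. In locating detour-paths, $x$ counts as observed. The graph $G'$ results from deleting:

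- (i) the edges into each node of $O\cap\mathrm{anc}$ that is not a collider node;
- (ii) the edges out of each node of $O\setminus\mathrm{anc}$, unless it is the collider node of a detour-path whose coefficient is unidentifiable in $O$;
- (iii) the edges from $O\cap\mathrm{anc}$ to nodes other than $x$, its ancestors and its descendants.

Let $W'$ be the set of nodes of $O$ joined to $x$ by a Wright's path in $G'$. Theorem 1 of [1] asserts that, for every DAG,

$$g(x,O)=N_w-N_r,\qquad N_w=|W'|,\quad N_r=N_r(W').\tag{2}$$

The set $W'$ can be too small. The next two definitions describe a set that always suffices.

**Definition 3** (*latent projection*). The graph $H$ has node set $O\cup\{x\}$ and two kinds of *links*.

- It has $k\to v$ if $G$ has a directed path from $k$ to $v$ whose interior nodes are hidden. Let $\lambda_{vk}$ be the sum of the coefficients of these paths.
- For $k\ne v$, it has $k\leftrightarrow v$ if some hidden node has such paths to both $k$ and $v$.

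The graph $H$ is *ancestral* if no link $\leftrightarrow$ joins a node to one of its ancestors.

**Definition 4** (*essential node*). For $j\in O\cap\mathrm{anc}$, let $H_j=H$. For $j\in O\setminus\mathrm{anc}$, obtain $H_j$ from $H$ by deleting the links $k\to j$ with $k\in O$ and $\lambda_{jk}\in K$. A path from $x$ to $j$ in $H_j$ is *inducing* if each interior node has arrowheads on both sides and is an ancestor of $x$ or $j$ in $H_j$. A single link qualifies. The node $j$ is *essential* if such a path exists.

**Proposition 1.** *There are DAGs on four and on six nodes with $g(x,O)=2$ and $N_w=1$. Hence (2) fails for every nonnegative value of $N_r$.*

**Lemma 1.** *If $j\in O$ is not essential, then*

$$\sigma_{xj}=\sum_{k\in O\setminus\{j\}}\beta_{jk}\sigma_{xk},$$

*where each $\beta_{jk}\in K$ is defined and equal to zero at $c=0$.*

**Theorem 1** (*corrected formula*). *Let $G$ be any DAG, let $x\notin O$, and let $W\subseteq O$ contain every essential node. Then each $\sigma_{xj}$, $j\in O$, is a $K$-linear combination of the $\sigma_{xk}$, $k\in W$, and*

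$$g(x,O)=|W|-N_r(W).$$

*In particular, (2) holds for every DAG once the missing essential nodes are added to $W'$.*

**Corollary 1** (*unmodified formula*). *Formula (2) holds as it stands if each essential node $j$ is joined to $x$ in $H$ in at least one of these ways:*

- *(a) $x\to j$; or $x\leftarrow j$; or $x\leftrightarrow j$ with $j\notin\mathrm{anc}$.*
- *(b) For some $k$ with $k\to x$: either $x\leftrightarrow k\leftarrow j$, or $x\leftrightarrow k\leftrightarrow j$ with $j\notin\mathrm{anc}$.*
- *(c) For some $k\in O\setminus\mathrm{anc}$ with $k\to j$ in $H_j$: either $x\to k\leftrightarrow j$ or $x\leftrightarrow k\leftrightarrow j$.*

*This condition holds whenever $H$ is ancestral.*

## Results and Discussion

### Overview of the argument

Regression expresses each inessential covariance with $x$ through the other covariances with $x$. These expressions may refer to one another. However, their coefficients vanish at $c=0$, so they can be solved simultaneously. The proof of Theorem 1 therefore needs no classification of detour-paths or of their upstream nodes.

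Like rule (ii), Definition 4 asks whether certain coefficients are identifiable. Using $H$ in place of $H_j$ can only enlarge the essential set, so Theorem 1 also allows a purely graphical choice of $W$.

### Verification of the counterexamples

The following two networks prove Proposition 1.

**Failure of rule (i).** Take Pearl's front-door graph [9]:

$$a\to b\to x,\qquad a\leftarrow u\to x,\qquad O=\{a,b\}.$$

With $p=c_{ba}$, $s=c_{xb}$ and $q=c_{au}c_{xu}$,

$$\sigma_{ab}=p,\qquad \sigma_{xb}=s+pq,\qquad \sigma_{xa}=ps+q.$$

The Jacobian determinant with respect to $(p,s,q)$ is $1-p^2$, so $g=3-1=2$.

The node $a$ is not a collider node, since the only path into it from another observed node comes from $x$, which would have to be both the upstream node and the end of the detour-path. The node $b$ is not a collider node, since the only Wright's path from $x$ that points into $b$ passes through the observed node $a$. Rule (i) therefore deletes $u\to a$ and $a\to b$. This leaves $W'=\{b\}$ and $N_w=1$.

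**Failure of rule (ii).** Take

$$x\to k\to j,\qquad m\to j,\qquad k\leftarrow u\to m,\qquad m\leftarrow w\to j,\qquad O=\{k,m,j\}.$$

Put $p=c_{kx}$, $s=c_{jk}$, $t=c_{jm}$, $r=c_{ku}c_{mu}$ and $q=c_{mw}c_{jw}$. The nonzero covariances are

$$\sigma_{km}=r,\quad \sigma_{kj}=s+rt,\quad \sigma_{mj}=t+rs+q,\quad \sigma_{xk}=p,\quad \sigma_{xj}=ps.$$

From these one recovers $p,s,r,t,q$ rationally, in that order. The five covariances are thus algebraically independent, and $g=5-3=2$.

The only descendant of $k$ is $j$. The only Wright's path between them that points into $k$ is $k\leftarrow u\to m\to j$, which contains the observed node $m$. Hence $k$ is not a collider node, and rule (ii) deletes $k\to j$. This leaves $W'=\{k\}$ and $N_w=1$. ∎

The lost nodes are essential through $x\leftrightarrow a$ and $x\to k\leftrightarrow m\leftrightarrow j$, respectively. Restoring them gives the correct value $2-0$. The second network also contradicts Lemma 4 of [1], which would declare $IE(x,j)$ redundant.

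### Other readings of the original statement

In both networks the nonzero covariances between distinct nodes of $O\cup\{x\}$ are algebraically independent. No equation follows from the others, so the gain is 2 under any sound notion of redundancy. The stated deletions also occur if $x$ is treated as unobserved when locating detour-paths.

Two alternatives to Definitions 1 and 2 fail on even smaller networks.

- If linear combinations must have constant coefficients, no equation is redundant, because a path monomial determines its endpoints. The chain $a\to b\to x$ with $O=\{a,b\}$ then has gain 2 and $N_w=1$.
- If $N_r$ is computed from the polynomials of $G'$ instead of $G$, take $x\to a$, $x\to b$, $a\to b$ with $O=\{a,b\}$. The gain is 2. Deleting $a\to b$ creates the relation $\sigma_{ab}=\sigma_{xa}\sigma_{xb}$, giving $N_w-N_r=1$.

## Conclusions

The edge-removal theorem of [1] is false for general DAGs. Its formula holds for all DAGs when the essential nodes are retained, and it holds unchanged under the condition of Corollary 1. In both results $N_r$ is defined by the rank in (1). No claim is made about the graphical evaluation of $N_r$ in [1], its dynamic programming algorithm, or its software.

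## Additional file 1: Theoretical justification

**Proof of Lemma 1.** Take $c$ near zero. Substituting out the hidden variables gives

$$Y_v=\sum_{k\to v\text{ in }H}\lambda_{vk}Y_k+\eta_v,\qquad v\in O\cup\{x\}.\tag{3}$$

Here $\eta_v$ is $\varepsilon_v$ plus a combination of hidden errors. The covariance matrix of $\eta$ is therefore positive definite, and for $k\neq v$ its $(k,v)$ entry vanishes unless $k\leftrightarrow v$.

Let $R$ be the set of parents of $j$ whose links were deleted in forming $H_j$, and put

$$Z=Y_j-\sum_{k\in R}\lambda_{jk}Y_k.$$

Let $A$ consist of $x$, $j$ and their ancestors in $H_j$. Let $X$ be the vector $Y_A$ with $Y_j$ replaced by $Z$. If $R\ne\emptyset$, then $j\notin\mathrm{anc}$, so $j$ has no child in $A$ and the replacement affects no other equation. Hence $(I-\Lambda)X=\eta_A$, where $\Lambda$ holds the coefficients of the directed links of $H_j$ within $A$. With $\Omega=\operatorname{Cov}(\eta_A)$,

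$$\big(\operatorname{Cov}(X)^{-1}\big)_{xj}=\sum_{a,b\in A}(I-\Lambda)_{ax}\,(\Omega^{-1})_{ab}\,(I-\Lambda)_{bj}.$$

Both $\Omega$ and $\Omega^{-1}$ are block diagonal along the $\leftrightarrow$-components of $A$. A nonzero term thus requires that $a=x$ or $x\to a$, that $b=j$ or $j\to b$, and that $a,b$ lie in one component. This gives a walk in $A$ from $x$ to $j$ with two arrowheads at every interior visit. A shortest such walk repeats no node and is an inducing path. Since $j$ is not essential, the entry is zero.

Put $T=A\setminus\{x,j\}\subseteq O$. By block inversion, the partial covariance of $Y_x$ and $Z$ given $Y_T$ is zero. Written out, this says

$$\sigma_{xj}=\sum_{k\in R}\lambda_{jk}\sigma_{xk}+\Sigma_{xT}\,\Sigma_{TT}^{-1}\Big(\Sigma_{Tj}-\sum_{k\in R}\lambda_{jk}\Sigma_{Tk}\Big).$$

The identity holds near zero and hence in $\mathbb R(c)$. The coefficients of the $\sigma_{xk}$ on the right lie in $K$. They vanish at $c=0$, because there $\Sigma=I$ and $\lambda=0$, and $j\notin T$. ∎

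**Proof of Theorem 1.** Let $U=O\setminus W$. Lemma 1, applied to every $j\in U$, gives

$$(I-B)\,\Sigma_{Ux}=B'\,\Sigma_{Wx},$$

where $B$ and $B'$ have entries in $K$ and $B(0)=0$. Since $\det(I-B)$ equals 1 at $c=0$, the matrix $I-B$ is invertible over $K$. So for each $j\in U$ we have $\sigma_{xj}=\sum_{k\in W}b_k\sigma_{xk}$ with $b_k\in K$. Differentiation gives

$$\nabla\sigma_{xj}-\sum_{k\in W}b_k\nabla\sigma_{xk}=\sum_{k\in W}\sigma_{xk}\nabla b_k\in L(O).$$

Thus $L(O\cup\{x\})=L(O)+\operatorname{span}\{\nabla\sigma_{xk}:k\in W\}$, and (1) gives the formula. ∎

**Proof of Corollary 1.** By Theorem 1, it suffices to show that each listed pattern puts $j$ in $W'$.

Every link of $H$ is realized in $G$ by a Wright's path with hidden interior. For a link $\leftrightarrow$, start its two directed branches at their last common node. The rules spare an edge in either of two situations:

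- (S1) its tail is outside $O$ and its head is outside $O\cap\mathrm{anc}$;
- (S2) its head is $x$, a hidden ancestor of $x$, or a collider node in $\mathrm{anc}$.

*Pattern (a).* A path realizing $x\leftarrow j$ survives by (S2). The other two kinds survive by (S1).

*Pattern (b).* Let $Q$ realize the link between $j$ and $k$, and let $P$ realize $k\to x$. A hidden node common to both is a descendant of $k$, so it is not on the branch of $Q$ leading to $k$. If there is such a node, then $Q$ realizes $j\leftrightarrow k$ and the node lies on its branch to $j$. This gives $x\leftrightarrow j$ with $j\notin\mathrm{anc}$, which is pattern (a).

Otherwise $Q$ followed by $P$ is a Wright's path. The link $x\leftrightarrow k$ makes $P$ a detour-path with collider node $k$. The branch of $Q$ leading to $j$, if present, survives by (S1). All other edges survive by (S2).

*Pattern (c).* Here $j\notin\mathrm{anc}$, so the presence of $k\to j$ in $H_j$ means that $\lambda_{jk}\notin K$. Some path $P$ realizing $k\to j$ therefore has an unidentifiable coefficient. Let $Q$ realize the link between $x$ and $k$. A hidden node common to $P$ and $Q$ would be a descendant of $k$ and an ancestor of $k$ or $x$, which is impossible.

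Thus $Q$ followed by $P$ is a Wright's path, and $k\leftrightarrow j$ makes $P$ a detour-path. The edge leaving $k$ is exempt from rule (ii), and rules (i) and (iii) do not apply to it. All other edges survive by (S1).

*The ancestral case.* Let $H$ be ancestral and $j$ essential. If $j$ is linked to $x$, pattern (a) holds. Suppose it is not, and let $k$ be the first interior node of an inducing path from $x$ to $j$ in $H_j$. Since $x\to k$ or $x\leftrightarrow k$, we have $k\notin\mathrm{anc}$. Hence $k$ is an ancestor of $j$ in $H_j$. It follows that $j\notin\mathrm{anc}$ and that $j$ has a parent in $H_j$.

The set $S$ of parents of $j$ in $H$ lies in $O$. By (3), the entries of $Y_S$ are combinations of the $\eta_v$ for proper ancestors $v$ of $j$. As $H$ is ancestral, these are uncorrelated with $\eta_j$. Consequently $(\lambda_{jv})_{v\in S}=\Sigma_{SS}^{-1}\Sigma_{Sj}$ has entries in $K$. All directed links into $j$ are then deleted in $H_j$, a contradiction. ∎
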